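# The Price of Trusting a Prior in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent should make few mistakes when its prior is right and should still learn when its prior is wrong. We determine, up to logarithmic factors, how far these goals are compatible in discounted MDPs with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. A mistake is a step at which the agent is not $\epsilon$-optimal. Suppose the agent may make at most $R$ mistakes in any MDP. Then, for the hardest prior, the best agent makes
$$\widetilde\Theta\!\left(\frac{SAH^3}{\epsilon^2\log^2R}\right)$$
mistakes even when that prior is exactly right. This law holds from polynomial $R$ until $\log R$ reaches $\widetilde\Theta(\min\{S,H,H/\epsilon\})$, where the number of mistakes falls to zero. In the worst case, therefore, a perfect prior saves a PAC-MDP algorithm only logarithmic factors. In episodic MDPs, by contrast, the benefit of any prior is compatible with a nearly minimax guarantee. We also characterize, model by model, which priors can be followed without mistakes at only polynomial risk.

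## 1 Introduction

How much is a correct prior worth to an agent that cannot be sure it is correct? Priors are the main reason to prefer Bayesian RL to frequentist exploration, and frequentist guarantees are the main protection against a bad prior. One would like to have both.

Ma and Lee (2025) bring this tension into focus. Their algorithm EUBRL plans in the posterior mean MDP with an uncertainty-guided reward, and informative priors help it in experiments. Yet the leading term of their prior-dependent sample complexity bound is the minimax rate $SAH^3/\epsilon^2$, however good the prior. They also show that a confident, wrong prior can cause infinitely many mistakes. Could a different algorithm profit fully from a good prior and remain efficient under a bad one?

It is tempting to say no, because the agent must test the actions its prior dislikes. This argument fails for randomized agents. An action that loses $g$ can be tried with probability $\epsilon/g$ while the agent stays $\epsilon$-optimal. In bandits and episodic MDPs, such *covert* exploration removes the conflict.

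A discounted agent, however, is judged at every step, including the steps in the middle of an experiment. To reach a pair hidden behind many costly actions, it must be likely to turn back before each one. Environments like Ma and Lee's LazyChain, where moving costs and idling is free, make covert exploration exponentially slow. We show that this effect governs the whole trade-off. Our contributions are:

- **A lower bound.** There is an MDP in which every agent with worst-case guarantee $R$ makes $\Omega(SAH^3/(\epsilon^2\log^2R))$ mistakes, even if it is given that MDP as its prior.
- **A matching algorithm.** It attains this rate with no lower-order $S^2A$ term, and it makes no mistakes once $\log R$ passes a threshold that is optimal up to logarithmic factors.
- **A prior-dependent characterization.** For each model, one hitting quantity determines the best guarantee compatible with zero mistakes.
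- **An exponential separation.** Any Bayesian algorithm can be protected against misspecification at nearly minimax cost in episodic MDPs. The same protection is exponentially expensive in discounted MDPs.

To our knowledge, no trade-off of this kind was previously known for the sample complexity of exploration.

## 2 Preliminary

We consider MDPs with $S$ states, $A\ge2$ actions and discount $\gamma\in[1/2,1)$, and write $h=1-\gamma=1/H$. Playing a pair $z=(s,a)$ yields a reward in $[0,1]$ with mean $r(z)$ and a next state drawn from $P(\cdot\mid z)$. We write $Pf(z)$ for the mean of $f$ at the next state and $\Gamma(z)=V^\star(s)-Q^\star(z)$ for the gap.

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1/10]$, and put
$$\Pi=\frac{12SAH^2}{\epsilon\delta},\qquad \iota=\log\Pi,\qquad d^\star=\min\{S,H,H/\epsilon\}.$$
We write $\mathrm{poly}$ for $\Pi^{O(1)}$. Tildes hide powers of $\iota$, but not of $\log R$.

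### 2.1 Bayesian RL

The conflict is sharpest for a confident prior. We represent one by its mean MDP $M_0=(P_0,r_0)$, with optimal values $V_0,Q_0$, optimal policy $\pi_0$ and gaps $g(z)=V_0(s)-Q_0(z)$. The true MDP is **close** to $M_0$ if, for all $z$,
$$h\,|r(z)-r_0(z)|+\mathrm{TV}\big(P(\cdot\mid z),P_0(\cdot\mid z)\big)\le \epsilon h^2/12 .$$
Our lower bound holds for an exactly correct prior, while our main upper bound needs only closeness. Section 4.4 treats arbitrary Bayesian models.

### 2.2 Metrics for Exploration

Agents may randomize. Let $\mathbb E_t$ condition on everything up to the arrival at $s_t$, including the agent's past coin tosses. The per-step regret is
$$\Delta_t=V^\star(s_t)-\mathbb E_t\sum_{k\ge0}\gamma^k r(z_{t+k})=\mathbb E_t\sum_{k\ge0}\gamma^k\,\Gamma(z_{t+k}),\tag{1}$$
and $t$ is a **mistake** if $\Delta_t>\epsilon$. As in Kakade (2003) and Lattimore and Hutter (2012), this evaluates what the agent will actually do. Ma and Lee instead evaluate its current deterministic policy, which leaves no room for randomization.

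**Definition 1.** An agent is **$C$-consistent** for $M_0$ if it makes at most $C$ mistakes in $M_0$. It is **$R$-robust** if it makes at most $R$ mistakes in every MDP. Each statement must hold with probability at least $1-\delta$ from every initial state. The **price of robustness** $C^\star(R)$ is the least $C$ such that every $M_0$ admits a $C$-consistent, $R$-robust agent.

R-MAX is $\mathrm{poly}$-robust (Brafman and Tennenholtz, 2002; Strehl et al., 2009). We use it as a fallback.

## 3 Methodology

Our agent follows $\pi_0$ while auditing the prior in two ways. Open exploration causes mistakes, so it checks the prior only to a coarse accuracy of order $d\epsilon$. Covert exploration causes none, and it completes the audit in time $e^{O(d)}\mathrm{poly}$.

In this section we multiply rewards by $h$, so that values lie in $[0,1]$. For a parameter $8\le d\le4H/\epsilon$, set
$$\tau=\epsilon h/12,\qquad \beta=\tau h,\qquad \lambda=d\tau\le1/3 .$$
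A mistake now means $\Delta_t>12\tau$. With $c_0$ a large universal constant, let
$$\Lambda=c_0SA\iota^2,\quad J=\Big\lceil2\log_2\frac{32\Lambda}{\beta^2}\Big\rceil,\quad K=\Big\lceil\frac{81J\Lambda}{\lambda^2}\Big\rceil,\quad \theta=\frac{\tau\beta}{2}e^{-5d},\quad m=\Big\lceil\frac{c_0S\iota}{(h\theta)^2}\Big\rceil .$$

### 3.1 Open Exploration

Each pair has a sample size $n(z)$, initially $0$, and a confidence level $\ell(z)$, initially $\iota$. Its bonus is $u(z)=8\ell(z)/(\lambda n(z))$, which is infinite when $n(z)=0$. We plan *in the prior model*:
$$\bar V(s)=\min\Big\{1,\ \max_a\big[r_0+\beta+u+\gamma P_0\bar V\big](s,a)\Big\}.$$
Let $\bar\pi$ attain the maximum. A state is **due** if $\bar V(s)>V_0(s)+\lambda$.

For $v:\mathcal S\to[0,1]$, put $v^\pm=v\pm\lambda(3v-v^2)$. Let $\widehat{\mathcal T}_nf(z)$ be the average of $\text{reward}+\gamma f(\text{next state})$ over the first $n$ samples of $z$. A **refresh** applies the following updates one at a time, recomputing $\bar V$ after each. It stops when neither applies or when $\sum_z\ell(z)>\Lambda$.

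- **(U1)** If $u(z)>\beta$ and $z$ has at least $n'=\max\{1,2n(z)\}$ samples, set $n(z)=n'$.
- **(U2)** If $\bar V(s)<1$ and $\widehat{\mathcal T}_{n(z)}\bar V^+(z)>\bar V^+(s)-u(z)/2$ for some $z=(s,a)$, double $\ell(z)$.

The agent abandons the prior once $\sum_z\ell(z)>\Lambda$. Each pair is therefore updated at most $J=O(\iota)$ times in total.

### 3.2 Covert Exploration

A covert excursion accepts a proposed pair $z$ with probability
$$q(z)=\frac{\tau}{\tau+g(z)} .$$
At the first refusal it reverts to $\pi_0$. Since $qg=\tau(1-q)$ and there is at most one refusal, from any point of the excursion
$$\mathbb E\big[\text{total remaining }g\big]\le\tau.\tag{2}$$

A pair is **known** once it has $m$ samples. Let $\hat P(\cdot\mid z)$ be the empirical law of those samples. The proposal rule $\mu$ attains the maximum in
$$W(s)=\begin{cases}1,& s\text{ due},\\ \max_a q(z)\big[\mathbf 1(z\text{ unknown})+\mathbf 1(z\text{ known})\,\gamma\hat PW(z)\big],&\text{otherwise},\end{cases}\tag{3}$$
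where $z=(s,a)$. The prior's Bellman residual is $\xi=r+\gamma PV_0-Q_0$. On known pairs we estimate it by $\hat\xi=\widehat{\mathcal T}_mV_0-Q_0$.

### 3.3 Algorithm

**Algorithm 1 (AUDIT).** Start in *exploit* mode. At each step $t$:

1. Unless the mode is *open*, a clock rings with probability $\beta$. On a ring:
   - Perform a refresh.
   - **Reject** the prior if $\sum_z\ell(z)>\Lambda$, if $K$ open excursions have been made, or if a known pair has $|\hat\xi|>2\beta$. After rejection, run R-MAX from scratch forever, with failure probability $\delta/8$.
   - Otherwise compute $\mu$. Enter *open* mode if $s_t$ is due and *covert* mode if not.
2. Act according to the mode.
   - *Exploit:* play $\pi_0(s_t)$.
   - *Covert:* play $\mu(s_t)$ with probability $q(s_t,\mu(s_t))$. Otherwise play $\pi_0(s_t)$ and enter exploit mode.
   - *Open:* play $\bar\pi(s_t)$, then enter exploit mode with probability $h$.

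The **covert-only variant** omits Section 3.1 and its two rejection rules, so no state is ever due. With $L_0=\lceil H\log(1/\tau)\rceil$, it uses
$$\theta=\max\Big\{\frac{\tau\beta}{2}e^{-1/\tau},\ \Big(\frac{\tau^2}{8SL_0}\Big)^{\min\{S,L_0\}}\Big\}.\tag{4}$$
In both variants $\theta\le\beta$.

## 4 Theoretical Analysis

We ask **(1)** what robustness costs for the hardest prior, and **(2)** when it costs nothing. All statements are in the original reward units, and the proofs are in the appendices.

### 4.1 Lower Bound

**Theorem 1.** Let $d$ be a positive integer with $\log_2S\le d\le d^\star/4096$. There is an MDP $M_0$ with the following property. If an agent is $C$-consistent for $M_0$ and $R$-robust, with $H(R+H)/\epsilon\le2^d$, then
$$C\ \ge\ 2^{-33}\,\frac{SAH^3}{\epsilon^2d^2}.$$

The agent may be designed for $M_0$, may randomize, and may use unlimited computation. Thus a minimax leading term in a bound valid for all priors is unavoidable up to logarithmic factors, even if the bound may depend on how accurate the prior is.

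### 4.2 The Frontier

**Theorem 2.** Let $M_0$ be any MDP.

(a) For $8\le d\le4H/\epsilon$, AUDIT is $e^{O(d)}\mathrm{poly}$-robust. In every MDP close to $M_0$, with probability at least $1-\delta$, it makes $O\big(SAH^3\iota^4/(\epsilon^2d^2)\big)$ mistakes.

(b) The covert-only variant is $\exp(O(d^\star\iota^2))$-robust. In every MDP close to $M_0$, with probability at least $1-\delta$, it makes no mistakes.

Take $d=\lceil3\log_2R\rceil$ in Theorem 1, and take $d$ to be a small constant multiple of $\log R$ in Theorem 2. This gives our main result.

**Corollary 1 (Price of Robustness).** There are universal constants $c_1,c_2>0$ such that
$$C^\star(R)=\begin{cases}\widetilde\Theta\Big(\dfrac{SAH^3}{\epsilon^2\log^2R}\Big),& c_1\iota\le\log R\le c_2d^\star,\\[2mm] 0,&\log R\ge c_1d^\star\iota^2 .\end{cases}$$

Intuitively, accepting a worst case of $R$ lets the agent replace $\epsilon$ by $\epsilon\log R$ in the minimax rate.

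### 4.3 Prior-Dependent Bounds

Many models are easier than the worst case. Assume that $M_0$ contains an absorbing state $\top$ with reward $1$. This state may be unreachable, so one can always be added.

For a set $Z$ of pairs, let $M_0^Z$ be the MDP in which the pairs of $Z$ instead pay $1$ and lead to $\top$. Let $\mathcal B_Z$ be the set of states whose optimal value in $M_0^Z$ exceeds $V_0+\epsilon$. Call a policy, possibly randomized and history-dependent, **safe** if it almost surely makes no mistakes in $M_0$.

**Definition 2.** The **exposure** $\mathfrak X_\epsilon(M_0)$ is the least $X$ with the following property. For every $Z$ and every initial state, some safe policy spends at most $X$ steps in $\mathcal B_Z$ before first playing a pair of $Z$, with probability at least $1/2$ in $M_0$.

Let $R^\star_\epsilon(M_0)$ be the least $R$ for which some agent is $0$-consistent for $M_0$ and $R$-robust, both at accuracy $\epsilon$.

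**Theorem 3.** For every such $M_0$,
$$R^\star_{3\epsilon}(M_0)\le \mathrm{poly}\cdot\big(1+\mathfrak X_\epsilon(M_0)\big),\qquad \mathfrak X_\epsilon(M_0)\le R^\star_{\epsilon/2}(M_0)+\mathrm{poly}.$$

Up to constant rescaling of $\epsilon$, a prior can therefore be followed without mistakes at polynomial risk exactly when its exposure is polynomial.

For example, suppose that $\pi_0$ travels between any two states other than $\top$ in expected time at most $D$. Follow $\pi_0$, and try a pair of $Z$ with probability $\epsilon h^2$ whenever one is available. This policy is safe, so $\mathfrak X_\epsilon=O((D+1)H^2/\epsilon)$.

### 4.4 From Confident Priors to Any Bayesian Model

Now let an arbitrary algorithm act as an adviser. It could be EUBRL with a tied or hierarchical prior, learning from all the data.

**Proposition 1.**

(a) Consider episodic MDPs with horizon $H$, time-homogeneous dynamics and a fixed initial state. Let $\Delta_k$ be the agent's expected regret in episode $k$ given the past, and let $\Delta_k^b$ be the regret of the advised policy. There is an agent for which, with probability at least $1-\delta$:

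- $\Delta_k\le\Delta^b_k+\epsilon$ in every episode;
- $\Delta_k\le\epsilon$ in all but $\widetilde O(SAH^2/\epsilon^2+S^2AH^3/\epsilon)$ episodes.

(b) In discounted MDPs, let $a^b_t$ be the advised action and put $\Delta^b_t=\mathbb E_t\sum_k\gamma^k\Gamma(s_{t+k},a^b_{t+k})$. There is an $\exp(O(\min\{S,H\}\iota^2))$-robust agent for which, with probability at least $1-\delta$, $\Delta_t\le\Delta^b_t+\epsilon$ at every step.

The exponential in (b) is necessary. If the adviser recommends $\pi_0$, the agent is $0$-consistent, and Theorem 1 forces $\log R\ge\Omega(d^\star)-O(\iota)$. The two settings differ because the episodic metric judges the agent only at the start of each episode.

## 5 Related Works

**Bayesian RL.** Kolter and Ng (2009), Sorg et al. (2010) and Ma and Lee (2025) analyze planning in the mean MDP with uncertainty-based rewards. Liu and Li (2016) and Simchowitz et al. (2021) study how sensitive posterior sampling is to its prior. Our lower bound applies to all algorithms.

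**Learning with Predictions.** The terms consistency and robustness come from algorithms with predictions (Lykouris and Vassilvitskii, 2018). Lattimore (2015) gives a related frontier for bandit regret, and Golowich and Moitra (2022) use value predictions in episodic Q-learning. With a generative model, Feng et al. (2019) and Lyu et al. (2025) prove limits on the use of an approximate model. Every sample is charged in that setting, so covert exploration does not arise.

**Randomized Exploration.** Limiting exploration to stay near a baseline is the idea behind conservative learning (Wu et al., 2016; Li et al., 2023). Proposition 1(a) combines it with policy certificates (Dann et al., 2019). Sukenik and Merlis (2026) show that randomization changes which mistake bounds are attainable in bandits. Cohen et al. (2019) re-decide at every step whether to continue an expedition, and obtain asymptotic optimality. Our acceptance rule is a sequential form of inverse gap weighting (Abe and Long, 1999).

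**Provably Efficient RL.** The terminal gadget in our lower bound is from Lattimore and Hutter (2012). The quadratic transform $v^\pm$ adapts the quasi-optimism argument of Lee and Oh (2025). The union bound over update sequences is inspired by the profile method of Zhang et al. (2024). It works here for stationary dynamics because $\bar V$ is computed from the prior model.

## 6 Conclusion

In discounted MDPs, the worst-case price of robustness is the minimax sample complexity at accuracy $\epsilon\log R$, and it vanishes only when $R$ is exponential. For an individual model, exposure decides whether zero mistakes and polynomial robustness can coexist.

We have not optimized constants, and the threshold for $\log R$ is located only within a factor $O(\iota^2)$. The intermediate frontier for an individual model, or for a diffuse prior, remains open.

## References

- Abe and Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
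- Brafman and Tennenholtz (2002). R-MAX: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR.
- Cohen, Catt and Hutter (2019). A strongly asymptotically optimal agent in general environments. IJCAI.
- Dann, Li, Wei and Brunskill (2019). Policy certificates: towards accountable reinforcement learning. ICML.
- Feng, Yin and Yang (2019). How does an approximate model help in reinforcement learning? arXiv:1912.02986.
- Golowich and Moitra (2022). Can Q-learning be improved with advice? COLT.
- Kakade (2003). On the sample complexity of reinforcement learning. PhD thesis, UCL.
- Kolter and Ng (2009). Near-Bayesian exploration in polynomial time. ICML.
- Lattimore (2015). The Pareto regret frontier for bandits. NeurIPS.
- Lattimore and Hutter (2012). PAC bounds for discounted MDPs. ALT.
- Lee and Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. ICLR.
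- Li, Huang, Shen and Yang (2023). Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. ICML.
- Liu and Li (2016). On the prior sensitivity of Thompson sampling. ALT.
- Lykouris and Vassilvitskii (2018). Competitive caching with machine learned advice. ICML.
- Lyu, Jiang and Cheung (2025). Efficiently solving discounted MDPs with predictions on transition matrices. arXiv:2502.15345.
- Ma and Lee (2025). EUBRL: epistemic uncertainty directed Bayesian reinforcement learning. arXiv:2512.15405.
- Simchowitz et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS.
- Sorg, Singh and Lewis (2010). Variance-based rewards for approximate Bayesian reinforcement learning. UAI.
- Strehl, Li and Littman (2009). Reinforcement learning in finite MDPs: PAC analysis. JMLR.
- Sukenik and Merlis (2026). Expected sample complexity in multi-armed bandits. arXiv:2610.09929.
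- Wu, Shariff, Lattimore and Szepesvári (2016). Conservative bandits. ICML.
- Zhang, Chen, Lee and Du (2024). Settling the sample complexity of online reinforcement learning. COLT.

## A Proof of Theorem 1

An $R$-robust agent is $R$-consistent, so we may assume $C\le R$. Put
$$T=2^d,\quad B=\Big\lfloor\frac H{32d}\Big\rfloor\ge\frac H{64d},\quad \alpha=\frac1{4B},\quad \zeta=\frac{16\epsilon}B,\quad \eta=1024\,d\epsilon h .$$
Then $\zeta\le\eta\le1/4$ and $h\epsilon T\ge R+H$.

### A.1 Construction

The MDP $M_0$ starts at state $1$ and has three parts.

- **Chain.** At a state $i\in\{1,\dots,2d\}$, the action *go* pays $1/2-\zeta$. It moves to $i+1$ with probability $\alpha$ and otherwise stays at $i$. Every other action *quits*: it pays $1/2$ and moves to state $1$.
- **Tree.** State $2d+1$ is the root of a deterministic binary tree of depth $k=\lfloor\log_2S\rfloor-2\le d$, with all rewards $1/2$. The $F=2^kA\ge SA/8$ pairs at its leaves are *arms*. Each arm leads to $\oplus$ or $\ominus$ with equal probability.
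- **Outcomes.** State $\oplus$ pays $1$ and state $\ominus$ pays $0$. Each moves to state $1$ with probability $h$ and otherwise stays.

This uses at most $2d+S/2+1\le S$ states. The remaining states are unreachable.

The Bellman equation gives $V^\star=H/2$ on the chain and the tree. It gives $H/2\pm D$ at $\oplus$ and $\ominus$, where $D=1/(2(1-\gamma^2))\ge H/4$. So *go* has gap $\zeta$ and all other actions have gap $0$.

In the MDP $M_j$, arm $j$ leads to $\oplus$ with probability $1/2+\eta$. Consider the policy that travels from state $1$ to arm $j$, pulls it once, and quits forever afterwards.

This policy reaches $\{\oplus,\ominus\}$ in expected time $2d/\alpha+k+1\le H/2$, so the expected discount on arrival is at least $1/2$. Its expected toll is at most $2d\zeta/\alpha=128d\epsilon$. Hence, in $M_j$,
$$V^\star(1)-H/2\ \ge\ \eta H/4-128d\epsilon\ \ge\ 128\epsilon .$$
Call a step *idle* if the agent quits at state $1$. In $M_j$, an idle step has gap $hV^\star(1)-1/2\ge128h\epsilon$.

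### A.2 A Robust Agent Must Reach the Arms

Fix one of these MDPs and a number $N\le R$. Call $t\le T$ *live* if at most $N$ of the times $1,\dots,t$ are mistakes. Live times form an initial segment, and whether $t$ is live is determined at time $t$.

By (1), $\mathbb E_t\Gamma(z_t)=\Delta_t-\gamma\mathbb E_t\Delta_{t+1}$. Telescoping and using $\Delta_t\le H$ gives
$$\mathbb E\sum_{t\text{ live}}\Gamma(z_t)\le H+h\,\mathbb E\sum_{t\text{ live}}\Delta_t\le H+h\epsilon T+R\le2h\epsilon T.\tag{5}$$

Apply (5) in $M_j$ with $N=R$. The expected number of live idle steps is at most $T/64$. By Markov's inequality and robustness, the probability that at least half of the first $T$ steps are idle is at most $1/32+\delta$.

From now on, "live" refers to $M_0$ and $N=C$, regarded as a function of the history. By (5), the expected number of live go-steps in $M_0$ is at most $hBT/8\le T/256$. The expected number of live arrivals at the root is at most $\alpha$ times the number of go-steps, hence at most $hT/32$.

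Each arrival at the root leads to at most $2H$ expected steps off the chain. Each non-idle quit directly follows a go-step. The expected number of live non-idle steps is therefore at most $T/128+T/16\le T/12$.

Let $E$ be the event that all $t\le T$ are live and at least half of them are idle. We have shown
$$\mathbb P_0(E)\ge 5/6-\delta,\qquad \mathbb P_j(E)\le1/32+\delta .$$
These probabilities differ by at least $1/2$, and $E$ is determined by the history up to the first non-live time. Apply Pinsker's inequality and the chain rule to this stopped history:
$$\tfrac12\le \mathbb E_0[\text{live pulls of }j]\cdot\mathrm{kl}(\tfrac12,\tfrac12+\eta)\le4\eta^2\,\mathbb E_0[\text{live pulls of }j].$$
Let $n_{2d+1}$ be the expected number of live arrivals at the root in $M_0$. Summing over the arms gives
$$n_{2d+1}\ge F/(8\eta^2)\ge2.\tag{6}$$

### A.3 Reaching the Arms Costs Mistakes

All expectations are now in $M_0$. A *sojourn* at chain state $i$ starts on arrival and ends with an advance or a quit. Each quit starts a new sojourn at state $1$.

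Let $n_i$ be the expected number of sojourns at $i$ that start at a live time. Let $x_i$ and $c_i$ be the expected numbers of live go-steps and live mistakes at $i$. Then
$$n_1\le T,\qquad n_{i+1}\le\alpha x_i,\qquad \textstyle\sum_ic_i\le C .$$

Call $t$ *long* if the agent is at the same chain state and plays *go* at all of $t,\dots,t+B-1$. Since $\sum_{l<B}\gamma^l\ge B/2$, equation (1) gives
$$\Delta_t\ge\tfrac12\zeta B\,\mathbb P_t(\text{long})=8\epsilon\,\mathbb P_t(\text{long}).$$
So $\mathbb P_t(\text{long})\le1/8$ unless $t$ is a mistake.

A sojourn contains at most $B-1$ go-steps that are not long, and at most one quit. Therefore
$$x_i\le(B-1)n_i+\tfrac18(x_i+n_i)+c_i .$$
It follows that $x_i\le2Bn_i+2c_i$, and hence $n_{i+1}\le n_i/2+2\alpha c_i$. Unrolling,
$$n_{i+1}\le2^{-i}T+2\alpha\sum_{l\le i}2^{l-i}c_l .$$

Every trip to the root passes through every chain state, so $n_{2d+1}\le n_{i+1}$. Average the last display over $i=d+1,\dots,2d$ and use $\alpha\le16dh$:
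$$n_{2d+1}\le\frac{1+4\alpha C}{d}\le1+64hC .$$
Together with (6), this gives $64hC\ge F/(16\eta^2)$. Substituting $F\ge SA/8$ and the value of $\eta$ proves the theorem. ∎

## B Helper Lemmas

From here on, discounted MDPs use the rescaled units of Section 3. We draw the outcomes of each pair in advance, as i.i.d. sequences that are independent across pairs.

**Lemma 1 (Counting).** Suppose that successive trials yield $X_k\in[0,1]$, each with conditional mean at least $p$, and that $\sum_kX_k\le N$ always. With probability at least $1-\delta'$, there are at most $2(N+\log(1/\delta'))/p$ trials.

*Proof.* The conditional mean of $e^{-X_k}$ is at most $1-p/2$. Apply Ville's inequality to the supermartingale $\exp\sum_k(p/2-X_k)$. ∎

We often use Lemma 1 in the following form. Suppose that certain times are marked, based on the past. Suppose that each marked time $t$ is followed within $[t,t+L]$, with conditional probability at least $p$, by one of at most $N$ events. Greedily chosen disjoint windows are then trials. So the number of marked times is at most $L+1$ times the bound of Lemma 1.

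**Lemma 2 (Short Paths).** Suppose that a stationary deterministic policy started at $s$ first plays a pair of $Z$ after $T_Z$ transitions, and that $\mathbb E\gamma^{T_Z}\ge2y$. Put $L_y=\lceil H\log(1/y)\rceil$. Then there is a path from $s$ that ends with its first pair of $Z$, has at most $\min\{S,L_y\}$ actions, and uses only transitions of probability at least $y/(2SL_y)$.

*Proof.* We have $\mathbb P(T_Z<L_y)\ge y$. The probability of using a rarer transition within $L_y$ steps is at most $y/2$. Take any remaining path and erase its loops. ∎

**Lemma 3 (Concentration).** Let $v:\mathcal S\to[0,1]$ be fixed, and let $z=(s,a)$ satisfy $c:=v(s)-r(z)-\gamma Pv(z)\ge0$. For either sign and any $\ell>0$,
$$\mathbb P\Big(\exists n\ge1:\ \pm\big(\widehat{\mathcal T}_nv^\pm(z)-v^\pm(s)+c\big)>\frac{4\ell}{\lambda n}\Big)\le e^{-\ell}.$$

*Proof.* Put $\chi=3v-v^2$ and $\sigma^2=r(z)+\gamma\mathrm{Var}_z(v)$. We have
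$$\gamma P(v^2)\ge\gamma\mathrm{Var}_z(v)+(\gamma Pv)^2,\qquad v(s)^2-(\gamma Pv)^2\le2\big(v(s)-\gamma Pv\big).$$
Hence
$$\chi(s)-\gamma P\chi(z)\ \ge\ v(s)-\gamma Pv(z)+\gamma\mathrm{Var}_z(v)\ \ge\ \sigma^2 .$$

Let $X=\rho+\gamma v^\pm(s')\in[0,2]$, where $\rho\in[0,h]$ is the reward and $s'$ is the next state. By the last display, $Y=\pm(X-v^\pm(s)+c)$ has mean at most $-\lambda\sigma^2$.

The map $v\mapsto v^\pm$ is $2$-Lipschitz. Since $h+\gamma=1$, convexity of the variance gives
$$\mathrm{Var}\,X\le\mathrm{Var}(\rho)/h+4\gamma\mathrm{Var}_z(v)\le4\sigma^2 .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{\lambda Y/4}\le\exp\big(-\lambda^2\sigma^2/4+\lambda^2\mathrm{Var}X/16\big)\le1 .$$
Ville's inequality finishes the proof. ∎

Call a time **quiet** if, before its coins are tossed, the prior has not been rejected and the mode is not open. Let $\widetilde{\mathbb E}_t$ refer to the continuation in which the clock never rings again.

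**Lemma 4 (Per-step Regret).** At every quiet time,
$$\Delta_t\le V^\star(s_t)-V_0(s_t)+2\tau+\widetilde{\mathbb E}_t\sum_{k\ge0}\gamma^k|\xi(z_{t+k})| .$$

*Proof.* The agent agrees with this continuation until the first ring, whose expected discount is at most $\beta H=\tau$. So their values differ by at most $\tau$. For every $z=(s,a)$,
$$V_0(s)=r(z)+g(z)-\xi(z)+\gamma PV_0(z).\tag{7}$$
Telescope (7) along the continuation and apply (2). ∎

## C Proof of Theorem 2

### C.1 High Probability Events

In any MDP, each of the following events fails with probability at most $\delta/8$.

- **(G1)** For every pair, the first $m$ samples give $|\hat\xi-\xi|\le\beta$ and $\mathrm{TV}(\hat P,P)\le h\theta/4$. This follows from Hoeffding's inequality and a union bound over pairs and subsets of states.
- **(G2)** For all $s$ and $n\ge1$, $(V^\star)^-(s)\le\widehat{\mathcal T}_n(V^\star)^-(s,\pi^\star(s))+4\iota/(\lambda n)$. This is Lemma 3 with $c=0$.
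- **(G3)** Each of the at most $K$ open excursions lasts at most $\lceil H\log(8K/\delta)\rceil$ steps.

Under (G3), open excursions occupy $O(KH\iota)=O(SAH^3\iota^4/(\epsilon^2d^2))$ steps in total. The covert-only variant needs only (G1).

### C.2 Consistency

Let the true MDP be close to $M_0$. Then $|\xi|\le\beta$, and telescoping (7) along $\pi^\star$ gives $V^\star-V_0\le\tau$. By Lemma 4, $\Delta_t\le4\tau$ at every quiet time, so no quiet time is a mistake.

It remains to show that the prior is unlikely to be rejected. Under (G1), the residual test never fires, which already settles the covert-only variant. We now treat the other two rules.

**The confidence levels stay within budget.** There are at most $(2SA+1)^{SAJ}$ possible sequences of updates. For a fixed sequence, the values of $n$, $\ell$ and $\bar V$ at every stage are deterministic, because $\bar V$ is computed from $M_0$.

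If $\bar V(s)<1$, closeness gives $\bar V(s)\ge r(z)+u(z)+\gamma P\bar V(z)$ for every $z=(s,a)$. Apply Lemma 3 with $c\ge u(z)$. The condition of (U2) then holds at a given stage with probability at most $e^{-\ell(z)}$, and it depends only on the samples of $z$.

Fix a sequence that ends with $\sum_z\ell(z)>\Lambda$. For each pair whose level was doubled, consider its last doubling, which started from half its final level. By independence across pairs, the sequence occurs with probability at most $\exp(-(\Lambda-SA\iota)/2)$.

Since $J=O(\iota+\log c_0)$ and $\log(2SA+1)\le\iota$, the union bound over sequences is at most $\delta/8$ when $c_0$ is large.

**There are fewer than $K$ open excursions.** Give each step of an open excursion the payment $w(z)=u(z)\mathbf 1(u(z)>\beta)$. Let $X_k$ be the total payment of excursion $k$, truncated at $1$.

Put $Y=\bar V-V_0\in[0,1]$. At $z=(s,\bar\pi(s))$,
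$$Y(s)\le u(z)+\beta+\gamma P_0Y(z)\le w(z)+3\beta+\gamma PY(z).$$
Thus $Y'=(Y-3\tau)_+$ satisfies $Y'(s)\le w(z)+\gamma PY'(z)$, and $Y'\ge\lambda/2$ at due states.

The excursion survives each step with probability $\gamma$. Stop it just before its total payment would reach $1$. Since $Y'\le1$, optional stopping gives $Y'(s)\le2\mathbb E[X_k\mid\text{past}]$ at its starting state $s$. So $X_k$ has conditional mean at least $\lambda/4$.

Next we bound $\sum_kX_k$. Call an excursion *crossing* if, during it, some pair with $u(z)>\beta$ reaches $\max\{1,2n(z)\}$ samples. The next refresh then performs an update, so at most $SAJ+1$ excursions are crossing.

In the other excursions, a pair receives at most $n$ paid visits while $n(z)=n$. Each such visit pays $8\ell(z)/(\lambda n)$. Summing over the at most $J$ positive values of $n(z)$ and over all pairs,
$$\sum_kX_k\le SAJ+1+8J\Lambda/\lambda\le9J\Lambda/\lambda .$$
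By Lemma 1, with probability at least $1-\delta/8$ there are at most $80J\Lambda/\lambda^2<K$ open excursions.

Hence the prior is never rejected, and mistakes occur only during open excursions. Event (G3) gives the claimed bound.

### C.3 Robustness

Let the true MDP be arbitrary. Consider a ring that does not reject, and suppose that the samples seen so far satisfy (G1) and (G2). Then $|\xi|\le3\beta$ on all known pairs.

**Lemma 5 (Open Exploration Bounds the Loss).** At every state that is not due, $V^\star-V_0\le5\lambda$.

*Proof.* Put $f=(V^\star)^--\bar V^+$. If $\bar V(s)=1$, then $f(s)\le0$.

Otherwise let $z=(s,\pi^\star(s))$. Update (U2) does not apply to $z$, and $u(z)/2\ge4\iota/(\lambda n(z))$. Combining this with (G2) gives $f(s)\le\gamma\max f$.

Hence $f\le0$ everywhere, so $V^\star\le\bar V+4\lambda$. At a state that is not due, $\bar V\le V_0+\lambda$. ∎

Let $W^\star$ solve (3) with the true $P$ in place of $\hat P$.

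**Lemma 6 (Covert Exploration Finds the Rest).** If $V^\star(s)-V_0(s)\ge5\tau$, then $W^\star(s)\ge\theta$.

*Proof.* Let $x=5\lambda$, or $x=1$ in the covert-only variant. Put $G=(V^\star-V_0-4\tau)_+$ at states that are not due, and $G=0$ at due states. Then $G\le x$. Define
$$\theta'=\tfrac12\tau\beta e^{-x/\tau},\qquad \phi(y)=\theta'(e^{y/\tau}-1),\qquad f=\phi(G)+\mathbf 1(\text{due}).$$
We claim that $f$ is a subsolution of the equation for $W^\star$. Only states with $G(s)>0$ need checking. Take $z=(s,\pi^\star(s))$, and note that $q(z)\ge\max\{\tau/2,e^{-g(z)/\tau}\}$.

If $z$ is unknown or $\gamma P(\text{due}\mid z)\ge\beta$, the right side of the equation is at least $\tau\beta/2\ge f(s)$.

Otherwise, (7) gives
$$V^\star(s)-V_0(s)=\xi(z)-g(z)+\gamma P(V^\star-V_0)(z)\le4\beta+4\gamma\tau-g(z)+\gamma PG(z).$$
Since $4\beta+4\gamma\tau=4\tau$, this says $G(s)+g(z)\le\gamma PG(z)$. The function $\phi$ is increasing and convex with $\phi(0)=0$, so
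$$f(s)\le e^{-g(z)/\tau}\phi\big(G(s)+g(z)\big)\le q(z)\,\gamma Pf(z).$$
This proves the claim. The equation defines a monotone contraction, so $W^\star\ge f$. Under the hypothesis of the lemma, $f(s)\ge\theta'$.

It remains to obtain the second term of (4). Let $Z$ be the set of unknown pairs. Telescoping (7) along $\pi^\star$ until $T_Z$ gives
$$5\tau\le V^\star(s)-V_0(s)\le3\tau+\mathbb E\gamma^{T_Z}.$$
Apply Lemma 2 with $y=\tau$. Along the resulting path, each action is accepted with probability at least $\tau/2$, and $\gamma\ge1/2$. This gives the second term. ∎

**Counting mistakes.** A *progress event* is either a play of an unknown pair, or a ring that performs an update, opens an excursion or rejects. There are at most $N=SAm+SAJ+K+1$ of them.

Let $L=\lceil H\log(4/\theta)\rceil$. Then $\gamma^L\le\theta/4$. Since $\tau\le1/12$, also $(1-\beta)^{L+1}\ge\theta/4$.

Let $t$ be a quiet mistake at which the samples seen so far satisfy (G1) and (G2). We claim that progress occurs in $[t,t+L]$ with probability at least $\theta^4/16$. Let $Z$ be the set of pairs unknown at time $t$, and count $T_Z$ from $t$.

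1. Suppose that a ring at $t$ would reject or would find $s_t$ due. Then progress has probability at least $\beta\ge\theta$.

2. Suppose that $\widetilde{\mathbb E}_t\gamma^{T_Z}\ge\beta$. The ring-free continuation then plays a pair of $Z$ by time $t+L$ with probability at least $3\theta/4$. Independently, the clock stays silent with probability at least $\theta/4$.

3. Otherwise, the residual sum in Lemma 4 is at most $3\tau+H\beta=4\tau$. Since $\Delta_t>12\tau$, we get $V^\star(s_t)-V_0(s_t)\ge5\tau$.

   By Lemma 6, $W^\star(s_t)\ge\theta$ for the plan that a ring at $t$ would produce. Replacing $P$ by $\hat P$ changes the value of any proposal rule by at most $\theta/4$. So $\mu$ has true value at least $\theta/2$.

   Hence, with probability at least $\theta/4$, an uninterrupted excursion plays an unknown pair or reaches a due state within $L$ steps. Require a ring at $t$, silence during the excursion, and a ring on arrival if it ends at a due state. This pattern has probability at least $\beta^2\theta/4$. A ring on arrival either performs an update, rejects or opens an excursion.

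This proves the claim. By Lemma 1, with probability at least $1-\delta/8$ the number of these mistakes is
$$O\big(L(N+\iota)/\theta^4\big)\le\mathrm{poly}/\theta^7 .$$
Open excursions and R-MAX add $\mathrm{poly}$ more. Finally, $\log(1/\theta)$ is $5d+O(\iota)$ for AUDIT and $O(d^\star\iota^2)$ for the covert-only variant. ∎

## D Proof of Theorem 3

Write $\varepsilon=12\tau$ for the rescaled accuracy.

**Bounding exposure.** Take an agent that is $0$-consistent and $R$-robust at accuracy $\varepsilon/2$. Fix $Z$ and an initial state, and let $T_Z$ be the first time the agent plays a pair of $Z$. The process up to $T_Z$ has the same law in $M_0$ and in $M_0^Z$.

Call $t\le T_Z$ *near* if $\mathbb E_t\gamma^{T_Z-t}\ge\varepsilon/2$. A near time is followed by $T_Z$ within $\lceil H\log(4/\varepsilon)\rceil$ steps with probability at least $\varepsilon/4$. By Lemma 1, there are at most $\mathrm{poly}$ near times with probability at least $9/10$.

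At any other time $t\le T_Z$, the agent's value in $M_0^Z$ is at most $V_0(s_t)+\varepsilon/2$. If also $s_t\in\mathcal B_Z$, then $t$ is a mistake at accuracy $\varepsilon/2$ in $M_0^Z$.

Now let the agent hand over to $\pi_0$ at the first time that would be a mistake in $M_0$. By (1), this can only lower earlier regrets, so the resulting policy is safe. With probability at least $9/10-2\delta\ge1/2$, it never hands over and spends at most $R+\mathrm{poly}$ steps in $\mathcal B_Z$ before $T_Z$.

**Bounding robustness.** Assume that $\mathfrak X=\mathfrak X_\epsilon(M_0)$ is finite. Measure the distance between two models at a pair by the difference of mean rewards plus total variation. Choose $m=\mathrm{poly}$ so that, with probability at least $1-\delta/8$, every $m$-sample estimate is within $\beta$ of the truth.

The agent follows $\pi_0$ until a clock of rate $\beta$ rings. It then starts an *attempt*, during which the clock is suspended. The attempt runs the safe policy of Definition 2, with $Z$ the set of unknown pairs. That policy is fed rewards simulated from $M_0$.

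The attempt succeeds when it plays a pair of $Z$. It fails when it has spent more than $\mathfrak X$ steps in $\mathcal B_Z$ without doing so, or when it sees a transition that is impossible in $M_0$. In either case the agent returns to $\pi_0$.

At a ring, the agent instead switches to R-MAX if some known pair has an estimate farther than $\beta$ from $M_0$. It also switches if the last $\lceil\log_2(8(SAm+1)/\delta)\rceil$ attempts all failed.

In $M_0$, cutting a safe policy short keeps it safe, and future rings add at most $\tau$ to the regret. So $\Delta_t\le\varepsilon+\tau$ before any switch. There are at most $SAm$ successes, and each attempt fails with conditional probability at most $1/2$. A switch therefore has probability at most $\delta/4$, and the agent is $0$-consistent.

In an arbitrary MDP, there are at most $\mathrm{poly}$ attempts. They spend at most $\mathrm{poly}\cdot(1+\mathfrak X)$ steps in their sets $\mathcal B_Z$. With probability at least $1-\delta/8$, the waits for rings total at most $\mathrm{poly}$ steps.

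Consider any other step $t$ before the switch. All pairs outside $Z$ are within $2\beta$ of $M_0$, and $s_t\notin\mathcal B_Z$. The simulation lemma gives $V^\star(s_t)\le V_0(s_t)+\varepsilon+2\tau$. It also shows that the ring-free continuation has value at least $V_0(s_t)-\varepsilon-2\tau-\widetilde{\mathbb E}_t\gamma^{T_Z-t}$. Hence
$$\Delta_t\le2\varepsilon+5\tau+\widetilde{\mathbb E}_t\gamma^{T_Z-t}.$$
If $\Delta_t>3\varepsilon$, the last term exceeds $\beta$. As in case 2 of Appendix C.3, taken with $\theta=\beta$, an unknown pair is then played within $\mathrm{poly}$ steps with probability at least $1/\mathrm{poly}$. Lemma 1 bounds the number of such steps by $\mathrm{poly}$. R-MAX adds $\mathrm{poly}$ more. ∎

## E Proof of Proposition 1

**(a)** We use the algorithm ORLC of Dann et al. (2019). Before its $j$-th episode it outputs a policy and a certificate $e_j$, which we may cap at $H$. With probability at least $1-\delta/2$, every certificate bounds the regret of its policy. On the same event, for all $y>0$, at most $F(y)=\widetilde O(SAH^2/y^2+S^2AH^3/y)$ certificates exceed $y$.

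If the current certificate satisfies $e_j\le\epsilon$, play its policy forever. Otherwise play it with probability $\epsilon/e_j$, and play the advised policy with the remaining probability. ORLC sees only its own episodes. On the event above, $\Delta_k\le\epsilon+\Delta_k^b$ for all $k$.

The wait for ORLC's $j$-th episode is geometric with mean $e_j/\epsilon$. With probability at least $1-\delta/2$, each of the first $F(\epsilon)$ waits is within a logarithmic factor of its mean. The sum of these means is at most
$$F(\epsilon)+\frac1\epsilon\int_\epsilon^HF(y)\,dy=\widetilde O\Big(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^3}{\epsilon}\Big).$$

**(b)** Choose $m=\mathrm{poly}$ so that all $m$-sample estimates are within $\beta h/2$ of the truth, except on an event of probability at most $\beta\delta/2$. By Doob's inequality, with probability at least $1-\delta/2$ the conditional probability of this bad event never exceeds $\beta$. We work on that event.

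Build an empirical model from the known pairs, completing it arbitrarily on the set $Z$ of unknown pairs. Call a state *settled* if, in this model, every policy started there has $\mathbb E\gamma^{T_Z}\le\beta$.

At each step, play a uniformly random action with probability $\beta$. Otherwise play an empirically optimal action if the state is settled, and the advised action if it is not.

When the estimates are accurate, the simulation lemma shows that the empirically optimal action at a settled state has gap at most $3\beta$. Random actions and the bad event each contribute at most $\tau$ to (1). Therefore
$$\Delta_t\le5\tau+\mathbb E_t\sum_k\gamma^k\,\Gamma(s_{t+k},a^b_{t+k})\,\mathbf 1(s_{t+k}\text{ unsettled})\le5\tau+\Delta_t^b .$$

At a mistake, the middle sum exceeds $7\tau$. So with probability at least $\beta$, the agent reaches an unsettled state within $\lceil H\log(1/\beta)\rceil$ steps while its estimates are accurate. From that state, some stationary policy has $\mathbb E\gamma^{T_Z}\ge\beta/2$ in the true MDP.

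By Lemma 2 with $y=\beta/4$, random actions then lead to an unknown pair within $S$ steps with probability $\exp(-O(\min\{S,H\}\iota^2))$. Unknown pairs are played at most $SAm$ times, so Lemma 1 completes the proof. ∎
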